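# The Price of Non-Intrusive Query Optimization with Sampled Selectivities and Multilinear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In probably approximately optimal query optimization (PAO), the selectivities of $m$ predicates are learned by sampling. An unmodified optimizer is then used to find a plan within factor $\alpha$ of the optimum with probability $1-\delta$. We study how many extra samples it costs to treat the optimizer as a black box. Our benchmark $W$ is the information-theoretic sample complexity of the given instance plus the cost of seeing both outcomes of every predicate once.

For all plan costs that are multilinear in the selectivities and all $\alpha\ge1$, we give an algorithm that takes $\tilde O(m^2W)$ samples and makes $\tilde O(m)$ optimizer calls. This includes exact optimization when the optimal plan is unique. For $\alpha=1$ and constant $\delta$, the factor $m^2$ is optimal up to logarithms among algorithms with polynomially many calls. For laminar costs, which include the standard sums of intermediate result sizes over join trees, the optimal factor at $\alpha=1$ and constant $\delta$ is $\tilde\Theta(m)$. For monotone quadratic costs, exact black-box optimization is impossible.

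The main tool is a sign inequality for multilinear polynomials of heavy-tailed variables that does not depend on the degree.

## 1. Introduction

Some predicates, such as user-defined functions and questions put to crowd workers, reveal their selectivity only when they are evaluated. Trummer and Koch [1] introduced PAO for this situation. Their algorithm alternates between sampling and calling a standard optimizer. It stops once it has verified that the current plan is near-optimal on a cube that probably contains the true selectivities. The algorithm is *non-intrusive*: it learns about plans only by asking the optimizer for the best plan at chosen selectivity vectors.

The difficulty lies in the verification. Trummer and Koch would like to use the largest near-optimality cube, but they expect that finding it may take prohibitively many calls. They therefore compare the cost of the plan at the top corner of a cube with the optimal cost at the bottom corner. This can waste an unbounded factor in samples. If there is only one plan and its cost is $1+x_1$, the comparison still accepts only cubes of width $O(\alpha-1)$ in $x_1$.

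Can few optimizer calls recognize a large near-optimality region? Can a non-intrusive algorithm adapt to the real difficulty of a query, however small $\alpha-1$ is? How many samples must it lose against an algorithm that knows every plan? We answer these questions for multilinear costs.

The obstacle is that a near-optimality region need not be convex. A plan that the optimizer has never returned can win on an exponentially small part of a cube, where uniform or Gaussian probes will not find it. We probe with power-law perturbations instead. Consider the cost difference between a competitor and the current plan. If it stays positive along a random path of such probes, it must be nearly constant on them. If the tails of the probes are slightly heavier than Cauchy tails, near-constancy on the probes extends to every point of a smaller cube. Slightly lighter tails have the opposite effect, and we use them to construct plans that no efficient algorithm can find.

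The results are as follows. The notation $\tilde O$ hides factors logarithmic in $m$, $W$ and $1/\delta$.

- **Cubes.** For multilinear costs, $\tilde O(m)$ calls verify near-optimality cubes up to a factor $O(m\log^3m)$ in radius (Theorem 1). For $\alpha=1$, every test with $K$ calls loses a factor $\Omega(m/(\log^3m\log K))$. Deterministic tests need $2^m$ calls for any finite factor (Theorem 4).
- **Samples.** For multilinear costs and every $\alpha\ge1$, PAO can be solved with $\tilde O(m^2W)$ samples and $\tilde O(m)$ calls (Theorem 2). For $\alpha=1$ and constant $\delta$, polynomially many calls force $\tilde\Omega(m^2W)$ samples on some instances (Theorem 5).
- **Other cost models.** For laminar costs and $\alpha=1$, $\tilde O(mW)$ samples suffice, and the number of calls in a given iteration does not depend on $m$ (Theorem 3). The factor $m$ is necessary for this class. With monotone quadratic costs, no non-intrusive algorithm is correct for $\alpha=1$ (Theorem 6).

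Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the algorithms, Section 5 analyzes them, and Section 6 proves the lower bounds.

## 2. Related Work

The corner comparison of [1] has precursors in work of Chaudhuri and Narasayya [2] and Bizarro et al. [3]. It needs only monotone costs, and the sample bound in [1] diverges as $\alpha\to1$. We assume multilinearity and obtain an overhead that is independent of $\alpha$. A multilinear inequality can be checked exactly at the $2^m$ vertices of a cube, as is familiar in robust control [4]. Brieden et al. [5] study how well polynomially many oracle calls approximate radii of convex bodies, but our regions are not convex.

PAO is a pure exploration problem. Its information-theoretic complexity comes from Kaufmann et al. [6], Garivier and Kaufmann [7], and Degenne and Koolen [8]. The general algorithms of [8] and of Chen et al. [9] solve optimization problems over the whole set of parameters at which an answer is wrong. A black-box optimizer does not provide this operation.

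Algorithms that need only an optimization oracle are known for linear objectives [10, 11]. Huang et al. [12] treat separable nonlinear objectives and implement their stopping rule efficiently under a bi-monotonicity condition. Our costs need be neither linear nor separable. The expectation of any function of independent Bernoulli variables is multilinear in their means, so Theorem 2 also applies outside query optimization.

Known small-ball bounds for polynomials deteriorate with the degree. This holds for the Carbery–Wright inequality [13] and for the recent multilinear estimates of Abakumov et al. [14]. The fourth-moment method [15, 16] shows that a polynomial of degree $d$ in random signs is at most its mean with probability $2^{-O(d)}$. Our degree can be $m$, and we avoid the exponential loss by changing the distribution.

Several ingredients are borrowed. Lemma 1 is an elementary form of the classical fact that the Riesz kernel $|x|^{\beta-1}$ is harmonic off the origin for the symmetric $\beta$-stable process [17]. Fractional negative moments are taken one variable at a time in [18]. Products of random univariate polynomials serve as hiding distributions in work on approximate verification [19]. Our laminar test validates a solution by independent replications, in the spirit of [20, 21], and its analysis uses Bonami's induction [22]. The instance in Theorem 6(a) adapts a construction from [9].

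## 3. Model and Assumptions

A query has $m\ge2$ predicates with unknown selectivities $s\in(0,1)^m$. Sampling predicate $i$ returns an independent Bernoulli variable with mean $s_i$. There are finitely many plans. Plan $p$ has a cost function $c_p$ that is positive on $(0,1)^m$, and we identify plans with the same cost function. The *near-optimality region* of $p$ is
$$R_p=\{x\in[0,1]^m:\ c_p(x)\le\alpha\,c_q(x)\text{ for all plans }q\}.$$
We write $Q(a,r)=\prod_i[a_i-r_i,a_i+r_i]$ for a cube.

**Costs.** Unless stated otherwise, costs are *multilinear*, that is, affine in each selectivity separately. A cost is *laminar* if it equals $\sum_B a_B\prod_{i\in B}x_i$, where $a_B\ge0$ and any two of the sets $B$ are nested or disjoint. The family of sets may differ between plans.

For example, suppose that cardinalities are products of table sizes and selectivities, and that each predicate is applied once in an operator tree. Charge each operator a nonnegative combination of its input sizes, their product, and its output size. The resulting cost is laminar. Logarithmic sorting terms fall outside both classes.

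**Access.** For $x\in[0,1]^m$, the call $\mathrm{BestPlan}(x)$ returns a cheapest plan at $x$, with ties broken in a fixed order. A non-intrusive algorithm can evaluate the costs of the plans it has received, and it must output one of them. One call therefore decides whether $x\in R_p$. We count samples and calls, and we assume exact real arithmetic.

**Benchmark.** Let $\mathrm{kl}$ be the relative entropy between Bernoulli laws. Define
$$H=\min_{p}\ \inf\Big\{\sum_iw_i:\ w\ge0,\ \ \sum_iw_i\,\mathrm{kl}(s_i,x_i)\ge1\ \text{ for all }x\in(0,1)^m\setminus R_p\Big\}.$$
This is finite if $\alpha>1$ or if the optimal plan at $s$ is unique.

We use $\delta\le1/4$ for the failure probability, whereas [1] uses it for the confidence. An algorithm is *$\delta$-correct* if, on every instance, it returns a plan $p$ with $s\notin R_p$ with probability at most $\delta$, and it stops almost surely when $H<\infty$.

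The quantity $H$ limits even algorithms that know all plans. If the $\alpha$-optimal plan is unique, every $\delta$-correct algorithm takes at least $H\ln(1/(2.4\delta))$ samples in expectation [6, 7]. In general it takes at least $(H-o(1))\ln(1/\delta)$ as $\delta\to0$ [8, Theorem 1]. These facts explain the benchmark, but our proofs do not use them.

Put $v(t)=t(1-t)$, $v_i=v(s_i)$, and
$$I=I(s)=\sum_i\frac1{v_i},\qquad W=H+I,\qquad L=\ln\frac m\delta+\ln\ln W.$$
Up to a constant factor, $I$ is the expected cost of sampling each predicate until both outcomes have appeared. Note that $W\ge4m$.

## 4. Algorithm

We use the parameters
$$\gamma=\frac1{4\ln(em)},\qquad\beta=1-2\gamma,\qquad\theta=\frac\gamma{10},\qquad\zeta=\frac{\gamma^2}{16}.$$
They satisfy $\gamma\le1/4$, $m^{2\gamma}<2$ and $\gamma^\gamma=\Theta(1)$. Hence raising a fixed monomial in $m$ and $\gamma$ to a power $1+O(\gamma)$ changes it by only a constant factor.

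### 4.1 Main Algorithm

Algorithm 1 keeps the outer loop of [1]. It samples all predicates equally and doubles the sample size in each iteration.

> **Algorithm 1.** For $j=1,2,\dots$:
> 1. Set $n=2^j$, $\delta_j=\delta/(4j^2)$ and $\ell=\ln(2m/\delta_j)/n$.
> 2. Take $n$ fresh samples of each predicate. Let $a$ be the vector of means.
> 3. Set $r_i=\sqrt{2\ell\,v(a_i)}+2\ell$ and $p=\mathrm{BestPlan}(a)$.
> 4. If $\mathrm{Verify}(p,a,r,\delta_j)$ accepts, return $p$.

### 4.2 Verifying Near-Optimality Cubes

A *probe vector* $Z\in\mathbb R^m$ has independent symmetric coordinates with $\Pr[|Z_i|>z]=z^{-\beta}$ for $z\ge1$. A *probe path* is built from two independent probe vectors $Z,Z'$. It consists of the points
$$X^k=(Z'_1,\dots,Z'_k,Z_{k+1},\dots,Z_m),\qquad k=0,\dots,m.$$

> **Algorithm 2.** $\mathrm{Verify}(p,a,r,\delta)$:
> 1. Run $T=\lceil12\ln(1/\delta)/\zeta\rceil$ independent trials.
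> 2. In each trial, draw a probe path and form the $m+1$ points with coordinates $a_i+r_iX^k_i/\theta$. The trial *fails* if one of them lies outside $R_p$.
> 3. Accept if fewer than $\zeta T/2$ trials fail.

A point outside $[0,1]^m$ makes its trial fail without an optimizer call.

### 4.3 A Variant for Laminar Costs

For laminar costs, sampling noise can replace the artificial probes. Let $\zeta_0=1/20000$.

> **Algorithm 3.** For $j=1,2,\dots$, with $n$ and $\delta_j$ as before:
> 1. Take $\lceil n\ln(2m/\delta_j)\rceil$ fresh samples of each predicate. Compute $a$, $r$ and $p$ as in Algorithm 1, using $\ell=1/n$.
> 2. Go to the next iteration unless $Q(a,r)\subset(0,1)^m$ and $n\ge5I(x)$ for all $x\in Q(a,r)$.
> 3. Run $T=\lceil12\ln(1/\delta_j)/\zeta_0\rceil$ trials. Each takes $n$ fresh samples per predicate and fails if their mean vector lies outside $R_p$.
> 4. Return $p$ if fewer than $\zeta_0T/2$ trials fail.

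## 5. Formal Analysis

The symbols $C$ and $\kappa$ denote sufficiently large and sufficiently small positive absolute constants.

### 5.1 Multilinear Polynomials under Heavy-Tailed Noise

We begin with a one-dimensional estimate. Part (a) drives the algorithm and part (b) drives the lower bounds.

**Lemma 1.** *Let $0<|\lambda|\le1/2$, and let $X$ be symmetric with $\Pr[|X|>x]=x^{-1-\lambda}$ for $x\ge1$.*

*(a) If $\lambda<0$ and $|t|\le1$, then $\mathbb E|1+tX|^\lambda\le1$.*

*(b) If $\lambda>0$ and $|t|\le1/2$, then $\mathbb E|1+tX|^\lambda\le1+2\lambda t^2$.*

*Proof.* We may assume $t>0$. Put $\varphi(u)=\frac12(|1+u|^\lambda+|1-u|^\lambda)-1$. Then
$$\mathbb E|1+tX|^\lambda-1=(1+\lambda)t^{1+\lambda}\int_t^\infty\varphi(u)u^{-2-\lambda}\,du.$$

We claim that the integral over $(0,\infty)$ vanishes. Twice the integral over $(\varepsilon,\infty)$ equals the integral of $k(y)=(|y|^\lambda-1)|y-1|^{-2-\lambda}$ over $|y-1|>\varepsilon$. The function $k$ is integrable away from $1$ and satisfies $k(1/y)y^{-2}=-k(y)$. Its integral over the complement of $[1-\varepsilon,1/(1-\varepsilon)]$ is therefore zero, since this set is invariant under inversion. The remaining interval $[1+\varepsilon,1/(1-\varepsilon)]$ contributes $O(\varepsilon^{1-\lambda})$, which proves the claim. Thus
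$$\mathbb E|1+tX|^\lambda-1=-(1+\lambda)t^{1+\lambda}\int_0^t\varphi(u)u^{-2-\lambda}\,du.$$

For $\lambda<0$, convexity gives $\varphi\ge0$ on $(0,1)$, and (a) follows.

For $\lambda>0$ we have $|\binom\lambda j|\le\lambda/j$, so the binomial series gives $-\varphi(u)\le\frac23\lambda u^2$ for $u\le1/2$. The right side is then at most $\frac{1+\lambda}{1-\lambda}\cdot\frac23\lambda t^2\le2\lambda t^2$. ∎

The next lemma says that a multilinear polynomial is rarely much smaller at a probe vector than anywhere on a small cube. It involves neither the degree nor the dimension.

**Lemma 2.** *If $h$ is multilinear, $Z$ is a probe vector and $u\in[-\theta,\theta]^m$, then*
$$\mathbb E|h(Z)|^{-\gamma}\le|h(u)|^{-\gamma},$$
*where $0^{-\gamma}=\infty$.*

*Proof.* We first show that every real $x$ satisfies
$$\mathbb E|x+Z_1|^{-\gamma}\le(|x|+\theta)^{-\gamma}.\tag{1}$$
Let $|x|\ge1$ and $V=|1+Z_1/x|^{-\gamma}$. Lemma 1(a) with $\lambda=-2\gamma$ gives $\mathbb EV^2\le1$. The event $Z_1/x\ge2$ has probability at least $1/(4|x|)$, and on it $1-V\ge1-3^{-\gamma}\ge0.96\gamma$. Hence
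$$\mathbb EV=\tfrac12\big(1+\mathbb EV^2-\mathbb E(1-V)^2\big)\le1-\frac{\gamma^2}{10|x|}\le\Big(1+\frac\theta{|x|}\Big)^{-\gamma}.$$
This proves (1) for $|x|\ge1$. Since $|Z_1|\ge1$, the left side of (1) is even and convex on $[-1,1]$. There it is at most its value at $1$, so (1) holds everywhere.

By scaling, every affine function satisfies
$$\mathbb E|A+BZ_1|^{-\gamma}\le(|A|+\theta|B|)^{-\gamma}\le|A+Bu_1|^{-\gamma}.$$
Apply this to one coordinate at a time, conditioning on the others. ∎

We now pass from the size of a polynomial to its sign.

**Lemma 3.** *Let $g$ be multilinear, with $g(u)<0$ for some $u\in[-\theta,\theta]^m$. With probability at least $\zeta$, a probe path contains a point at which $g$ is negative.*

*Proof.* Almost surely $g$ vanishes at no point of the path. Let $P$ be the event that $g$ is positive on the whole path, and let $\pi=1-\Pr[P]$. Write
$$g(Z'_1,\dots,Z'_{k-1},z,Z_{k+1},\dots,Z_m)=A_k+B_kz,$$
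so that $g(X^{k-1})=A_k+B_kZ_k$ and $g(X^k)=A_k+B_kZ'_k$. Put $t_k=|B_k/A_k|$, with $t_k=\infty$ if $A_k=0$.

*Rare sign changes force small steps.* Integrating the tail of $Z_1$ gives
$$\mathbb E\min(1,t|Z_1|)\le\frac{\min(1,t^\beta)}{2\gamma}\qquad(t\ge0).\tag{2}$$
Let $G_k$ be the event that $g(X^0),\dots,g(X^{k-1})$ are all positive. Condition on $Z$ and $Z'_1,\dots,Z'_{k-1}$. These determine $G_k$, $A_k$ and $B_k$, and they are independent of $Z'_k$. On $G_k$, the conditional probability of $g(X^k)<0$ is at least $\frac12\min(1,t_k^\beta)$. This is an equality if $A_k>0$, and the probability is at least $1/2$ if $A_k\le0$. Since $P\subseteq G_k$, inequality (2) yields
$$\mathbb E\Big[\mathbf 1_P\sum_k\min(1,t_k|Z'_k|)\Big]\le\frac1\gamma\sum_k\Pr[G_k,\ g(X^k)<0]\le\frac\pi\gamma.$$
The last step holds because the events in the sum are disjoint.

Now traverse the path backwards, conditioning on $Z'$ and $Z_{k+1},\dots,Z_m$. This gives the same bound with $Z_k$ in place of $Z'_k$. Put $S=\sum_kt_k(|Z_k|+|Z'_k|)$. By Markov's inequality,
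$$\Pr[P,\ S\ge1/4]\le8\pi/\gamma.$$

*Small steps force nearly equal endpoints.* On the event $P\cap\{S<1/4\}$,
$$\frac{g(Z')}{g(Z)}=\prod_k\frac{1+B_kZ'_k/A_k}{1+B_kZ_k/A_k}\in[e^{-1/3},e^{1/3}].$$
In particular, $|g(Z')-g(Z)|\le g(Z)/2$.

*The endpoints often differ.* Condition on any $Z$ with $M=g(Z)>0$. The polynomial $h=g-M$ satisfies $|h(u)|>M$. By Lemma 2 and Markov's inequality, $\Pr[|h(Z')|\le M/2]\le2^{-\gamma}$.

Together these give $1-\pi\le8\pi/\gamma+2^{-\gamma}$. Since $1-2^{-\gamma}\ge0.63\gamma$ and $1+8/\gamma\le8.25/\gamma$, we obtain $\pi\ge\gamma^2/16$. ∎

Lemmas 2 and 3 hold for every $\gamma\in(0,1/4]$. Taking $\gamma=1/4$ and a union bound over the path shows that, for tail exponent $1/2$,
$$\Pr[g(Z)\le g(0)]\ge\frac1{256(m+1)}$$
for every multilinear $g$ of any degree.

### 5.2 Guarantees for the Cube Test

**Theorem 1.** *Let costs be multilinear and $\alpha\ge1$. Algorithm 2 makes $O(m\log^2m\log(1/\delta))$ optimizer calls. Each of the following holds with probability at least $1-\delta$.*

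*(a) It rejects if $Q(a,r)\not\subseteq R_p$.*

*(b) It accepts if $Q(a,\Lambda r)\subseteq R_p$, where $\Lambda=Cm\log^3m$.*

*(c) It accepts if $R_p$ contains $\{x:\sum_i|x_i-a_i|/\rho_i\le1\}$ for some $\rho>0$ with $\sum_ir_i/\rho_i\le\kappa\gamma^4$.*

*Proof.* By Chernoff bounds, it suffices to show that a trial fails with probability at least $\zeta$ in case (a) and at most $\zeta/4$ in the other cases.

(a) The region $R_p$ is the set where all the multilinear polynomials $\alpha c_q-c_p$, $x_i$ and $1-x_i$ are nonnegative. One of them is negative somewhere in $Q(a,r)$. Substitute $x_i=a_i+r_iz_i/\theta$ and apply Lemma 3.

(b) A trial can fail only if a coordinate of $Z$ or $Z'$ exceeds $\theta\Lambda$ in absolute value. This has probability at most $2m(\theta\Lambda)^{-\beta}$. It is enough that $\Lambda\ge\theta^{-1}(8m/\zeta)^{1/\beta}=\Theta(m/\gamma^3)$.

(c) Put $b_i=r_i/(\theta\rho_i)$. A trial can fail only if $\sum_ib_i(|Z_i|+|Z'_i|)>1$. By (2) and concavity, this has probability at most
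$$\gamma^{-1}\sum_ib_i^\beta\le\gamma^{-1}m^{2\gamma}\Big(\sum_ib_i\Big)^\beta.$$
It is enough that $\sum_ib_i\le(\gamma\zeta/8)^{1/\beta}=\Theta(\gamma^3)$. ∎

### 5.3 Number of Samples and Optimizer Calls

We have $\mathrm{kl}(a,b)=\int_a^b(t-a)/v(t)\,dt$, and $v$ is 1-Lipschitz. With $d=|a-b|$, it follows that
$$\mathrm{kl}(a,b)\ge\frac{d^2}{2(\min(v(a),v(b))+d)},\qquad\mathrm{kl}(a,b)\le\frac{d^2}{v(a)}\ \text{ if }d\le\frac{v(a)}2.\tag{3}$$

Call an iteration of Algorithm 1 or 3 *good* if $\mathrm{kl}(a_i,s_i)\le\ell$ for all $i$. By the Chernoff bound, iteration $j$ is good with probability at least $1-\delta_j$. In a good iteration, (3) gives $s\in Q(a,r)$. If also $\ell\le v_i$, then (3) gives $|a_i-s_i|\le3.5v_i$. Hence $v(a_i)\le4.5v_i$ and
$$r_i\le5\sqrt{\ell v_i}.\tag{4}$$

Suppose $H<\infty$. Fix a plan $p^\circ$ and weights $w$ that are feasible in the definition of $H$ and satisfy $\sum_i(w_i+1/v_i)\le2W$. Define
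$$\rho_i^2=\frac{v_i}{4(w_i+1/v_i)},\qquad E=\Big\{x:\sum_i\frac{(x_i-s_i)^2}{\rho_i^2}\le1\Big\}.$$
Since $\rho_i\le v_i/2$, the ellipsoid $E$ lies in $(0,1)^m$. By (3), $\sum_iw_i\,\mathrm{kl}(s_i,x_i)\le1/4$ on $E$. Therefore $E\subseteq R_{p^\circ}$.

For $\alpha>1$, the benchmark plan $p^\circ$ may be a compromise that the optimizer never returns. The next lemma shows that the plans it does return are good enough.

**Lemma 4.** *Let $N=\{x:\sum_i|x_i-s_i|/\rho_i\le1/8\}$. If $p$ is optimal at some $a\in N$, then $N\subseteq R_p$.*

*Proof.* Let $f$ be multilinear and nonnegative on $E$. Expand it as $\sum_Sf_S\prod_{i\in S}y_i$, where $y_i=(x_i-s_i)/\rho_i$. For $|S|=k\ge1$, consider the $2^k$ points of $E$ with $y_i=\pm k^{-1/2}$ on $S$ and $y_i=0$ elsewhere. The average of $f$ over these points is $f(s)$. The average of $f$ times the product of the signs is $k^{-k/2}f_S$. Thus $|f_S|\le k^{k/2}f(s)\le k!\,f(s)$.

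Since $\sum_{|S|=k}\prod_{i\in S}|y_i|\le\|y\|_1^k/k!$, we get $|f(x)-f(s)|\le f(s)/7$ on $N$. Consequently
$$\tfrac34f(a)\le f(x)\le\tfrac43f(a)\qquad(x\in N).\tag{5}$$

This applies to $c_{p^\circ}$ and to each $f_q=\alpha c_q-c_{p^\circ}$. For any plan $q$,
$$\alpha c_q-c_p=f_q-f_p/\alpha+(1-1/\alpha)\,c_{p^\circ}.$$
Let $b=f_p(a)/\alpha\ge0$. Optimality of $p$ at $a$ gives $f_q(a)\ge b$ and $(1-1/\alpha)c_{p^\circ}(a)\ge b$. By (5), the right side is at least $(\frac34-\frac43+\frac34)b\ge0$ on $N$. ∎

**Theorem 2.** *For multilinear costs and every $\alpha\ge1$, Algorithm 1 is $\delta$-correct. If $H<\infty$, then in expectation it uses*

- *$O(m^2\,W\,L\log^8m)$ samples,*
- *$O(\log(WL))$ iterations, and*
- *$O(m\,L\log^2m\,\log(WL))$ optimizer calls.*

*The constants do not depend on $\alpha$, the number of plans, or the cost functions.*

*Proof.* A wrong plan is returned in iteration $j$ only if the iteration is not good or the test errs in the sense of Theorem 1(a). The total error probability is at most $\sum_j2\delta_j<\delta$.

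Let $j_0$ be the first index with $2^j\ge C\gamma^{-8}mW\ln(2m/\delta_j)$. All later indices satisfy this inequality too. Moreover, $j_0=O(\log(WL))$ and $\ln(2m/\delta_{j_0})=O(L)$.

Consider a good iteration $j\ge j_0$. Then $\ell\le v_i$ for all $i$, and (4) with Cauchy–Schwarz gives
$$\sum_i\frac{r_i}{\rho_i}\le10\sum_i\sqrt{\ell(w_i+1/v_i)}\le10\sqrt{2\ell mW}\le\frac{\kappa\gamma^4}{16}.$$
In particular $\sum_i|a_i-s_i|/\rho_i\le1/16$. By Lemma 4, $R_p$ contains all $x$ with $\sum_i|x_i-a_i|/\rho_i\le1/16$. Theorem 1(c) applies with $\rho/16$.

Each iteration $j\ge j_0$ therefore stops with conditional probability at least $1-2\delta_j\ge3/4$. Iteration $j_0+k$ is reached with probability at most $4^{-k}$. It takes $m2^{j_0+k}$ samples and makes $O(m\log^2m\,(L+\log(k+1)))$ calls. Summing over all iterations proves the bounds. ∎

The point of Theorem 2 is its uniformity in $\alpha$. Estimating every $s_i$ and $1-s_i$ to relative error $O((\alpha-1)/m)$ gives a comparable bound when $\alpha-1$ is a constant, but that bound diverges as $\alpha\to1$.

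### 5.4 Laminar Costs

A difference of two laminar costs can have degree $m$, but its coefficients are controlled by those of degree two.

**Lemma 5.** *Let $g$ be a difference of two laminar costs. Let $Y$ be the mean vector of $n\ge5I$ samples per predicate. Then $\Pr[g(Y)\le g(s)]\ge\zeta_0$.*

*Proof.* Put $y_i=Y_i/s_i-1$ and $\sigma_i^2=\mathbb Ey_i^2$. Then $\sum_i\sigma_i^2\le I/n\le1/5$, and $\mathbb Ey_i^4\le(3+1/(nv_i))\sigma_i^4\le4\sigma_i^4$.

In a laminar cost, the coefficient of $\prod_{i\in S}y_i$ is
$$u(S)=\sum_{B\supseteq S}a_B\prod_{i\in B}s_i.$$
Let $|S|\ge2$ and fix $i\in S$. The sets $B$ containing $i$ form a chain. For each other $j\in S$, those that also contain $j$ form an upper segment of the chain. The sets containing $S$ form the shortest of these segments. Hence $u(S)$ is the minimum of $u(R)$ over the pairs $R\subseteq S$. The coefficients $F(S)$ of $g$ are differences of two such minima, so
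$$|F(S)|\le\max_{R\subseteq S,\ |R|=2}|F(R)|.\tag{6}$$

If $\xi$ has mean $0$, variance $1$ and $\mathbb E\xi^4\le4$, then $|\mathbb E\xi^3|\le2$ and
$$\mathbb E(A+B\xi)^4\le A^4+10A^2B^2+8B^4\le(A^2+5B^2)^2.$$
For random $A,B$ independent of $\xi$, Minkowski's inequality gives $\|A+B\xi\|_4^2\le\|A\|_4^2+5\|B\|_4^2$.

Let $G=g(Y)-g(s)$ and $M_k=\sum_{|S|=k}F(S)^2\prod_{i\in S}\sigma_i^2$. Then $\mathbb EG=0$ and $\|G\|_2^2=\sum_{k\ge1}M_k$. Induction over the variables, followed by (6), yields
$$\|G\|_4^2\le\sum_{k\ge1}5^kM_k\le5M_1+25M_2\prod_i(1+5\sigma_i^2)\le25e\,\|G\|_2^2.$$

If $G=0$ almost surely, we are done. Otherwise Hölder's inequality gives $\mathbb E|G|\ge\|G\|_2^3/\|G\|_4^2\ge\|G\|_2/(25e)$. Since $G$ is centered, Cauchy–Schwarz gives $\frac12\mathbb E|G|\le\|G\|_2\Pr[G<0]^{1/2}$. Thus $\Pr[G<0]\ge(50e)^{-2}>\zeta_0$. ∎

**Theorem 3.** *For laminar costs and every $\alpha\ge1$, Algorithm 3 is $\delta$-correct and makes $O(\log(j/\delta))$ calls in iteration $j$. If $\alpha=1$ and $H<\infty$, then in expectation it takes $O(mWL)$ samples and makes $O(L\log(WL))$ calls.*

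*Proof.* If a good iteration reaches step 3, then $n\ge5I$. If moreover $s\notin R_p$, some $g=\alpha c_q-c_p$ is negative at $s$. By Lemma 5 each trial fails with probability at least $\zeta_0$, so $p$ is returned with probability at most $\delta_j$. The total error probability is again below $\delta$.

Let $H<\infty$ and $n\ge CW$. In a good iteration, (4) shows that every $x\in Q(a,r)$ has $|x_i-s_i|\le v_i/2$. Then $I(x)\le2I$, and step 2 is passed. As $n\to\infty$, sample means lie in $N$ with probability tending to one. By Lemma 4 the algorithm therefore stops almost surely.

Now let $\alpha=1$. The plan $p^\circ$ is the only optimal plan in the interior of $E$. Indeed, suppose $c_q-c_{p^\circ}$ vanishes at an interior point. Its nonnegative values at the vertices of a small cube around that point average to zero. They are then all zero, so the polynomial is zero.

By Markov's inequality, a mean vector of at least $n$ samples per predicate misses the interior of $E$ with probability at most
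$$\sum_i\frac{v_i}{n\rho_i^2}\le\frac{8W}n\le\frac{\zeta_0}4.$$
This applies both to $a$ and to every trial. Each iteration with $n\ge CW$ thus stops with probability at least $1-2\delta_j-\zeta_0/4\ge3/4$. Iteration $j$ takes $O(m2^j\log(mj/\delta))$ samples, and summing as in Theorem 2 gives the bounds. ∎

## 6. Lower Bounds

### 6.1 Hiding a Plan

Let $U_1,\dots,U_m$ be independent and symmetric, with $\Pr[|U_i|>z]=z^{-1-2\gamma}$ for $z\ge1$. Put $t_0=(\gamma/48)^{1/\beta}$. For scalars $0<r\le D$ and a vector $s\in\{\frac12\pm r\}^m$, define
$$h(x)=\prod_{i=1}^m\Big(1+\frac{t_0U_i(x_i-s_i)}D\Big).$$
This polynomial is multilinear and $h(s)=1$. It is very likely to be small at any point chosen without precise knowledge of $s$.

**Lemma 6.** *Let at least $m/4$ coordinates of $s$ be uniform on $\{\frac12\pm r\}$, independently of each other and of $U$, and let the others be fixed. If $|x_i-\frac12|\le D-r$ for all $i$, then*
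$$\Pr[h(x)\ge1/2]\le2\exp(-\kappa_0\gamma^3mr/D),$$
*where $\kappa_0\in(0,1]$ is an absolute constant.*

*Proof.* The bound is trivial if $r/D<1/m$, so assume otherwise. Let $0<|t|\le t_0$ and $V=|1+tU_1|^\gamma$. Lemma 1(b) gives $\mathbb EV^2\le1+4\gamma t^2$. The event $tU_1\ge2$ has probability at least $|t|^{1+2\gamma}/6$, and on it $V-1\ge\gamma$. Hence
$$\mathbb EV=\tfrac12\big(1+\mathbb EV^2-\mathbb E(V-1)^2\big)\le1+2\gamma t^2-\frac{\gamma^2|t|^{1+2\gamma}}{12}\le1-\frac{\gamma^2|t|^{1+2\gamma}}{24},$$
where the last step uses $|t|^\beta\le\gamma/48$.

Every factor of $h(x)$ therefore has absolute $\gamma$-th moment at most one. A random coordinate satisfies $|x_i-s_i|\ge r$ with probability at least $1/2$. The moment of its factor is then at most
$$1-\frac{\gamma^2}{48}\Big(\frac{t_0r}D\Big)^{1+2\gamma}\le1-\frac{4\kappa_0\gamma^3r}D,$$
because $t_0^{1+2\gamma}=\Theta(\gamma)$ and $(r/D)^{2\gamma}\ge1/2$. Multiply the moments and apply Markov's inequality to $|h(x)|^\gamma$. ∎

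In Sections 6.2 and 6.3, $p$ and $q$ are the plans with costs
$$c_p(x)=\prod_i(1+x_i),\qquad c_q=c_p+\tau\,(1/2-h).$$
The number $\tau>0$ is chosen after $h$ and is small enough that all coefficients of $c_q$ are positive. Both costs are thus monotone, as assumed in [1]. The plan $q$ beats $p$ at $s$, but the optimizer cannot return it where $h<1/2$.

### 6.2 Cubes

A test has *gap* $\Lambda\ge1$ if it rejects when $Q(a,r)\not\subseteq R_p$ and accepts when $Q(a,\Lambda r)\subseteq R_p$, each with probability at least $2/3$.

**Theorem 4.** *Let $\alpha=1$ and let costs be multilinear with positive coefficients. A non-intrusive test with gap $\Lambda$ and at most $K\ge2$ calls satisfies*
$$\Lambda=\Omega\Big(\frac m{\log^3m\,\log K}\Big).$$
*A deterministic test with any finite gap needs $2^m$ calls.*

*Proof.* Test the cube with center $(\frac12,\dots,\frac12)$ and all radii equal to $r=1/(2\Lambda)$. If $p$ is the only plan, the test must accept.

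Now add $q$, with $D=1$ and with $s$ a uniformly random vertex of the cube. The test must reject. With the same random choices, the two runs agree unless the first run makes a call at a point where $h\ge1/2$. The calls of the first run are independent of $h$. Lemma 6 gives
$$2K\exp\big(-\kappa_0\gamma^3m/(2\Lambda)\big)\ge1/3,$$
which is the first claim.

Suppose a deterministic test makes fewer than $2^m$ calls when $p$ is the only plan. Multilinear polynomials form a space of dimension $2^m$, so a nonzero one vanishes at all the queried points. Change its sign if necessary and add a small positive constant. The result $g$ is positive at all queried points and negative somewhere in the cube. A new plan with cost $c_p+\tau g$, for small $\tau$, leaves the run unchanged and makes its answer wrong. ∎

### 6.3 Samples

The next bound covers all non-intrusive algorithms, whether or not they use cubes and however they distribute their samples.

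**Theorem 5.** *Let $m$ be sufficiently large, $2\le K\le\exp(\kappa m/\log^3m)$ and $0<D\le1/2$. Consider a non-intrusive algorithm that is $\frac14$-correct for $\alpha=1$ on all multilinear costs with positive coefficients. There is an instance with $H=\Theta(m/D^2)$ and $I=\Theta(m)$ on which, in expectation, it makes more than $K$ calls or takes*
$$\Omega\Big(\frac{m^2\,W}{\log^6m\,\log^2K}\Big)\ \text{ samples}.$$

*Proof.* Put $r=D\ln(64K)/(\kappa_0\gamma^3m)$. The bound on $K$ ensures $r\le D/8$. Draw $s$ uniformly from $\{\frac12\pm r\}^m$.

*The instances.* The *visible instance* consists of $p$ and the $2m$ plans with costs
$$c_p(x)+\tfrac12\big(D/4\pm(x_i-\tfrac12)\big).$$
Here $R_p$ is the centered cube of radius $D/4$. Leaving it requires moving some coordinate of $s$ by at least $D/8$, and a move of at most $D/2$ in any single coordinate suffices. Hence $H=\Theta(m/D^2)$, and clearly $I=\Theta(m)$.

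The *hidden instance* also contains $q$, with $\tau$ so small that $|c_q-c_p|<D/8$ on $[0,1]^m$. Then $q$ is the only optimal plan at $s$. Outside the centered cube of radius $D/2$, a visible plan is cheaper than $q$. Call a point *revealing* if it lies inside that cube and satisfies $h\ge1/2$. With the same samples and random choices, the runs on the two instances agree until the first call at a revealing point.

*What the samples reveal.* Let $n=\lfloor1/(200r^2)\rfloor\ge1/(400r^2)$. The laws of $n$ samples with means $\frac12+r$ and $\frac12-r$ have relative entropy at most $18nr^2$. By Pinsker's inequality their total variation distance is at most $1/4$, so they share a mixture component of weight $3/4$.

We may therefore generate the samples as follows. Each predicate is *blank* with probability $3/4$, independently of the other predicates and of $s$. The first $n$ samples of a blank predicate come from the common component. For large $m$, at least $m/2$ predicates are blank with probability at least $15/16$.

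Consider the run on the visible instance. At any moment, condition on its history and on the set of blank predicates. Condition also on $s_i$ for every predicate that is not blank or has been sampled more than $n$ times. The remaining coordinates of $s$ have not influenced the run, so they are still independent and uniform. The vector $U$ is independent of all this.

If at least $m/2$ predicates are blank and at most $mn/4$ samples have been taken, then at least $m/4$ coordinates remain. By Lemma 6, a call made at such a moment is revealing with conditional probability at most $1/(32K)$.

*The contradiction.* Suppose that on every visible instance the algorithm makes at most $K$ calls and takes at most $mn/16$ samples in expectation. With probability at least $1/2$, it stops within $4K$ calls and $mn/4$ samples. So with probability at least
$$\frac12-\frac1{16}-\frac{4K}{32K}>\frac14$$
it stops without a revealing call. On the hidden instance it then returns a plan other than $q$, which is wrong. Its error probability thus exceeds $1/4$ for some fixed $s$ and $U$, a contradiction.

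Finally, $mn/16=\Omega(m^3\gamma^6/(D^2\log^2K))$ and $W=\Theta(m/D^2)$. ∎

For small $D$ the term $I$ is negligible, so the loss does not come from initialization. An algorithm that knows the list of plans solves the visible instances with $O(W\log m)$ samples, using Hoeffding intervals. The loss is therefore caused by black-box access.

### 6.4 Other Cost Models

**Theorem 6.** *Let $\alpha=1$ and $\delta=1/4$.*

*(a) For large $m$, every $\delta$-correct algorithm for laminar costs takes $\Omega(mW)$ samples in expectation on some instance, even if it knows all plans.*

*(b) No non-intrusive algorithm is $\delta$-correct for all monotone quadratic costs.*

*Proof.* (a) By the Gilbert–Varshamov bound, there are at least $e^{m/8}$ subsets of predicates whose pairwise symmetric differences have size at least $m/4$. Each such set $A$ defines a plan with laminar cost
$$c_A(x)=m-|A|+2\sum_{i\in A}x_i.$$
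Put $r=1/m$. Let $s_i=\frac12-r$ on $A$ and $s_i=\frac12+r$ elsewhere.

For another set $B$, the affine function $c_B-c_A$ has value $2r|A\triangle B|$ at $s$ and a gradient of norm $2|A\triangle B|^{1/2}$. Hence $A$ is the only optimal plan at $s$, and $\|x-s\|_2^2\ge r^2m/4$ wherever $A$ is not optimal. By Pinsker's inequality, the weights $w_i=2/(r^2m)$ are feasible. Thus $W=O(m^2)$.

Choose $A$ uniformly. By Fano's inequality, a correct algorithm must obtain $\Omega(m)$ nats of information about $A$. Each sample gives at most $\mathrm{kl}(\frac12+r,\frac12)\le4r^2$ nats. So the algorithm needs $\Omega(m^3)=\Omega(mW)$ samples in expectation.

(b) Draw $s$ uniformly from $(0,1)^m$ and run the algorithm with a single plan of cost $1+\sum_ix_i$. It stops almost surely. After finitely many samples the posterior of $s$ has a density, so almost surely all calls are at positive distance from $s$. For some $\varepsilon>0$, with probability above $1/2$, all calls are at distance greater than $\varepsilon$.

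Add a plan with the monotone cost
$$1+\sum_ix_i+\tfrac14\big(\|x-s\|_2^2-\varepsilon^2\big).$$
It is the only optimal plan at $s$, and with probability above $1/2$ the algorithm never sees it. ∎

## 7. Conclusion

For multilinear costs, near-optimality can be verified with a nearly linear number of optimizer calls, at a sampling overhead that does not grow as $\alpha\to1$. For exact optimization at constant confidence with polynomially many calls, the optimal overhead over $W$ is $\tilde\Theta(m^2)$ for multilinear costs and $\tilde\Theta(m)$ for laminar costs. Uniform sampling attains both.

The lower bounds concern these classes of cost functions, and we have not realized the hard instances as join queries. We also leave open the optimal overhead for a fixed $\alpha>1$ and its exact joint dependence on $m$ and $\delta$.
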